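# Optimal Query Exponents via Bidirectional Constraint Sampling for Hypergradients of Sparse Bilevel Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization is usually posed as a bilevel problem, whose lower level can be replaced by $d$ optimality constraints, one per model parameter. Sampling these constraints gives cheap updates. However, it has not been known how many must be sampled before the hypergradient is accurate. In this paper, we determine the exponent of this number for strongly convex lower levels in which each constraint involves at most $s$ parameters. Let $\kappa\ge2$ bound the condition number, let $\epsilon\le1/8$ be the normalized error, and let $k=\Theta(\sqrt\kappa\log(1/\epsilon))$ be the polynomial degree needed to approximate $1/x$ to that error. Given the trained model and sampling access to the validation gradient, the randomized query complexity of one hypergradient is
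$$\min\{d,\ s^{k/(2+\nu)}\}^{1+o(1)}$$
as $s$, $k$ and $\log d/\log k$ tend to infinity. Here $\nu\in\{0,1,2\}$ counts how many of the validation gradient and the mixed derivative have small known support. Both bounds follow from theorems on continuous functions of sparse real symmetric matrices. For a single entry of the inverse, the optimal exponent is $k/4$, between the earlier bounds $k/6$ and $k$ of Montanaro and Shao. We also show that for one coordinate of a model that has not yet been trained, the asymptotic exponent is $k/3$ for quadratic losses and $k$ for general smooth strongly convex losses.

## Introduction

Hyperparameter optimization (HO) chooses the parameters of a training problem so that the trained model performs well on validation data. Gradient-based HO relies on the hypergradient, which contains the inverse Hessian of the training objective. The standard methods approximate it by solving a linear system (Pedregosa 2016) or by differentiating through training (Franceschi et al. 2017). Each of their steps touches all $d$ model parameters.

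The penalty method (Mehra and Hamm 2019) treats the coordinates of the training gradient as $d$ equality constraints. Shi and Gu (2021) proposed to sample one constraint and one validation instance per step. When every constraint involves only a few parameters, such a step has a cost independent of $d$. However, their analysis recovers the hypergradient only asymptotically. It leaves open how many constraints have to be read in total, and when this is much less than one full pass.

In this paper, we determine the exponent of this number for sparse, strongly convex lower levels. This needs both a faster algorithm and a stronger lower bound than those known for sparse linear algebra, as Table 1 shows.

| Quantity | Earlier upper bound | Earlier lower bound | This paper (both bounds) |
|---|---|---|---|
| Hypergradient, no local end | $s^{k}$ | $s^{k/6}$ | $s^{k/2}$ |
| Hypergradient, one local end | $s^{k}$ | $s^{k/6}$ | $s^{k/3}$ |
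| Hypergradient, two local ends | $s^{k}$, or $s^{k/2}$ by meeting in the middle | $s^{k/6}$ | $s^{k/4}$ |
| One optimal parameter, general smooth loss | $s^{k}$ | $s^{k/6}$ | $s^{k}$ |

Table 1: Constraint queries in unrestricted dimension, up to a factor $1+o(1)$ in the exponent as $s\to\infty$ and $\epsilon\to0$ with $\kappa\ge2$ fixed. The two ends are the validation gradient and the mixed derivative. An end is local if its support is small and known.

**Contributions.** The main results are the following.

1. We propose bidirectional constraint sampling (BCS). At a trained model, under Assumptions 1 and 2, it estimates the hypergradient with bias at most $\epsilon$ and variance at most $\eta^2$. It uses $s^{k/(2+\nu)+O(\sqrt k)}\eta^{-2}$ expected queries, whatever the dimension.
2. We prove that no adaptive randomized algorithm has a better exponent as $s,k\to\infty$. In the regime stated in the abstract, sampling saves a power of $d$ exactly when $\log d$ exceeds $\frac{k}{2+\nu}\log s$ by a constant factor.
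3. For one coordinate of the lower-level solution, we prove an asymptotically cubic gap between quadratic and general smooth strongly convex losses.

## Related Works

In this section, we review the closest results and the ideas that we borrow.

Lower bounds for bilevel optimization (Chen, Ji, and Zhang 2026) and for linear systems (Dereziński, Epperly, and Meyer 2026) count full gradients or full matrix-vector products. They do not describe algorithms that read only part of the Hessian. Sublinear solvers are known for diagonally dominant systems (Andoni, Krauthgamer, and Pogrow 2019; Feng, Li, and Peng 2025), and bidirectional estimators are known for Markov chains (Banerjee and Lofgren 2015). We assume neither structure.

The closest work is (Montanaro and Shao 2024). For one entry of a function of an $s$-sparse matrix, they give a classical upper bound $O(s^{k-1})$ and a lower bound $\tilde\Omega((s/2)^{(k-1)/6})$, where $k$ is the approximate degree at a comparable accuracy. They embed Forrelation (Aaronson and Ambainis 2018) in a matrix by means of a tridiagonal clock. We use the same embedding with a different hard problem. Removing the outer Hadamard transforms from their instance would already give the exponent $k/2$ for $\nu=0$, although that bound never exceeds $\sqrt d$.

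For general vectors with sampling access, (Gharibian and Le Gall 2022) obtain a cost of order $s^k$ from the inner-product estimator of (Van den Nest 2011). BCS applies this estimator halfway through the polynomial. To produce the samples it needs there, BCS updates a sample one factor at a time, as in gate-by-gate circuit simulation (Bravyi, Gosset, and Liu 2022).

Tight lower bounds for many-fold Forrelation and its variants are due to (Bansal and Sinha 2021; Sherstov, Storozhenko, and Wu 2021), following (Tal 2020). They use dense transforms, and their signal shrinks by a constant factor per fold. Our hard problem uses sparse transforms on a locally sparse graph and keeps almost all of the signal. Its distribution is a block version of Tal's. The Gaussian interpolation follows Bansal and Sinha, and the martingale induction follows (Girish, Tal, and Wu 2021).

The upper bound in the last row of Table 1 is the standard locality argument (Demko, Moss, and Smith 1984; Rebeschini and Tatikonda 2019). Our matching instance branches the quadratic chain of (Nesterov 2004) into a tree.

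## Preliminaries

### Bilevel Hyperparameter Optimization

We consider
$$\min_{u\in\mathbb R^m}F(u)=f(u,v^*(u)),\qquad v^*(u)=\arg\min_{v\in\mathbb R^d}g(u,v),$$
where $f$ and $g$ are twice continuously differentiable and $g$ is strongly convex in $v$. The lower level is equivalent to the constraints $c_j(u,v):=\partial_{v_j}g(u,v)=0$ for $j=1,\dots,d$. At the trained point $(u,v^*(u))$, put
$$H=\nabla^2_{vv}g,\qquad B=\nabla^2_{vu}g\in\mathbb R^{d\times m},\qquad a=\nabla_vf.$$
The hypergradient is $\nabla F=\nabla_uf-B^\top H^{-1}a$. The first term involves no constraint, so the task is to estimate $B^\top H^{-1}a$ in Euclidean norm.

### Constraint Queries

**Assumption 1.** *We have $I\preceq H\preceq\kappa I$ with $\kappa>1$, every row of $H$ has at most $s\ge2$ nonzero entries, and $\|B\|_F\le1$.*

**Assumption 2.** *We can draw indices from a probability vector $\pi$ with $a_j^2\le\pi_j$ for all $j$.*

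In particular $\|a\|\le1$. The uniform distribution qualifies if $|a_j|\le d^{-1/2}$ for all $j$, and $\pi_j=a_j^2/\|a\|^2$ always does.

A *query* to $j$ returns $\nabla c_j$, which consists of row $j$ of $B$ and of $H$, together with $a_j$ and $\pi_j$. We call $a$ *local* if it vanishes outside a known set of at most $s$ indices. We call $B$ local if its rows do. For example, $a$ is local for a single sparse validation instance of a linear model, and $B$ is local for the weight of a single sparse training instance. We write $\nu\in\{0,1,2\}$ for the number of these two objects that are promised to be local.

Let $N_t(w)$ be the ball of radius $t$ around $w$ in the graph of nonzero entries of $H$. Since the diagonal is nonzero, $|N_t(w)|\le s^t$. Row $w$ of a polynomial in $H$ of degree at most $t$ is supported in $N_t(w)$, and querying this ball determines it.

### Polynomial Approximation

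We treat $B^\top\phi(H)a$ for any continuous $\phi:[1,\kappa]\to[-1,1]$. Let $p_k$ be the best uniform approximation of $\phi$ of degree at most $k$, let $E_k$ be its error, and let $k(\epsilon)=\min\{k:E_k\le\epsilon\}$. For $\phi(x)=1/x$, Chebyshev's formula (see Meinardus 1967) is
$$E_k=\frac{\kappa-1}{2\kappa}\,\rho^k,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{1}$$

## Proposed Method

In this section, we describe BCS. We first write $p_k(H)$ in terms of powers of one contraction. Let $T_j$ be the Chebyshev polynomials, and set
$$L=\lceil\sqrt k\rceil,\quad n=\lfloor k/L\rfloor,\quad S=s^L,\quad A=T_L\Big(\frac{(\kappa+1)I-2H}{\kappa-1}\Big).$$
Then $\|A\|\le1$. For $j>L$ we have $T_j=2T_LT_{j-L}-T_{|j-2L|}$. By induction, $T_j$ is a combination of products $T_L^iT_l$ with $i\le j/L$ and $l\le L$, whose coefficients have absolute sum at most $3^{\lfloor j/L\rfloor}$. Since $|p_k|\le2$, its Chebyshev coefficients have absolute value at most 4. Hence
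$$p_k(H)=\sum_{i=0}^nP_iA^i,\qquad\sum_i\|P_i\|\le\Lambda:=4(k+1)3^n,\tag{2}$$
where the $P_i$ are known polynomials in $H$ of degree at most $L$.

Next, let $h=\lceil n/(2+\nu)\rceil$. We split each $i\le n$ as $i_1+i_2+i_3+i_4$, with all parts in $\{0,\dots,h\}$ and $i_3\le i_2$. We take $i_1=0$ unless $a$ is local, and $i_4=0$ unless $B$ is local. Define
$$a'=A^{i_1}a,\qquad B'=A^{i_4}B,\qquad x^t=A^ta',\qquad Y=P_iA^{i_3}B'.$$
The $i$th term of the target is $B^\top P_iA^ia=Y^\top x^{i_2}$.

If $a$ is local, we compute $a'$ in full and put $\pi'_j=(a'_j)^2/\|a'\|^2$, skipping the term when $a'=0$. Otherwise $\pi'=\pi$. If $B$ is local, we compute $B'$ in full. Entries of $x^t$ and rows $Y_w$ of $Y$ are computed only when needed.

---

**Algorithm 1** BCS

**Input:** degree $k$, tolerance $\eta$. **Output:** $\hat y=\sum_{i=0}^n\hat y_i$.

For each $i=0,\dots,n$, let $\hat y_i$ be the average of $\lceil S^h\Lambda^2/\eta^2\rceil$ independent trials. A trial that dies returns 0.

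1. Draw $w\sim\pi'$. Survive with probability $(x_w^0)^2/\pi'_w$.
2. For $t=1,\dots,i_2$:
   - Move to each element of $N_L(w)$ with probability $1/S$, and die with the remaining probability. Call the new position $w$.
   - Query $N_{tL}(w)$. Survive with probability $(x^t_w)^2\big/\sum_{j\in N_L(w)}(x_j^{t-1})^2$.
3. Return $S^{i_2}Y_w^\top/x_w^{i_2}$.

---

Each test is $S$ times more expensive than the previous one, but it is reached $S$ times less often. The following lemma makes this precise.

**Lemma 1.** *A trial is alive at $w$ after step $t$ with probability $S^{-t}(x_w^t)^2$. Its output has mean $B^\top P_iA^ia$ and second moment at most $S^h\|P_i\|^2$. Its expected number of queries is at most $2(h+1)S$.*

**Theorem 1.** *Under Assumptions 1 and 2, for $k\ge1$ and $0<\eta\le1$, Algorithm 1 satisfies*
$$\|\mathbb E\hat y-B^\top\phi(H)a\|\le E_k,\qquad\mathbb E\|\hat y-\mathbb E\hat y\|^2\le\eta^2.$$
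*Its expected number of queries and draws is at most $s^{k/(2+\nu)+C\sqrt k}\eta^{-2}$, where $C$ is an absolute constant.*

## Complexity Analysis

In this section, we show that the exponent in Theorem 1 is optimal. All proofs are in the appendix. From here on, the symbols $L$, $S$ and $n$ refer to the hard instance.

For an integer $r\ge1$ and a power of two $S\ge4$, put
$$R=2r+4,\qquad q=S^r,\qquad n=S^{r+3}.$$
Let $\mathsf H_S$ be the orthogonal Walsh–Hadamard matrix of size $S$. The first lemma gives a sparse transform in which small sets contain few paths.

**Lemma 2.** *There is a permutation matrix $\Pi$ such that $U=\Pi(I_{n/S}\otimes\mathsf H_S)$ has the following property. Call $(l_1,\dots,l_R)$ a path if $U_{l_{i+1}l_i}\ne0$ for all $i<R$. If $Q_1,\dots,Q_R\subseteq[n]$ each have size at most $q$, then $Q_1\times\dots\times Q_R$ contains at most $C_rS^{R-2}$ paths, where $C_r$ depends only on $r$.*

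The second lemma shows that adaptive queries preserve square-root cancellation.

**Lemma 3.** *Let $\omega_1,\dots,\omega_M$ be independent, $M\ge2$, and let $\chi_j=\chi_j(\omega_j)\in[-1,1]$ have mean zero. Let $\mathcal P$ be a family of $R$-element subsets of $[M]$, with signs $e_P$. Suppose every set of at most $q$ indices contains at most $N$ members of $\mathcal P$. If $\Phi\in[0,1]$ is computed by adaptively reading at most $q$ of the $\omega_j$, then*
$$\Big|\mathbb E\Big[\Phi\sum_{P\in\mathcal P}e_P\prod_{j\in P}\chi_j\Big]\Big|\le(10R\ln M)^{R/2}\sqrt N+1.$$

Together they give the hard problem. We write $\mathbf 1$ for the all-ones vector.

**Lemma 4.** *For every $r\ge1$ and $\delta\in(0,1)$, there are a power of two $\beta$ and a number $S_0$ with the following property. Let $S\ge S_0$ and $\bar U=U\otimes I_\beta$. There is a joint law of a uniform sign $\theta$ and block-diagonal matrices $D_1,\dots,D_R$, each with $n$ orthogonal blocks of size $\beta$, such that:*

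*(i) with probability at least $0.95$, the number $\Psi=\frac1{n\beta}\mathbf 1^\top D_R\bar UD_{R-1}\cdots\bar UD_1\mathbf 1$ satisfies $\theta\Psi\ge1-\delta$;*

*(ii) no algorithm that reads at most $q$ blocks guesses $\theta$ with probability above $0.55$.*

The last lemma is a form of the tridiagonal construction of (Montanaro and Shao 2024).

**Lemma 5.** *If $E_{k-1}>0$, there is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,k$, with spectrum in $[1,\kappa]$ and $|\phi(J)_{k0}|=E_{k-1}$.*

We can now state the lower bound.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that the following holds. Let $s\ge5$, and let $\sigma\ge s/4$ be the largest power of two with $2\sigma+1\le s$. Let $k\ge C_\delta$, $d\ge C_\delta k$ and $E_{k-1}>0$. Suppose that a randomized algorithm, under Assumptions 1 and 2 with $\nu$ local ends, estimates $B^\top\phi(H)a$ with error less than $(1-\delta)E_{k-1}$ with probability at least $2/3$. Then its worst-case number of queries is at least*
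$$\min\{d/k,\ \sigma^{k/(2+\nu)}\}^{1-\delta}.$$
*This holds even if $m=1$ and both $a$ and $B$ are known in advance.*

**Corollary 1.** *Let $\phi(x)=1/x$, $\kappa\ge2$, $\epsilon\le1/8$ and $k=k(\epsilon)$. Under Assumptions 1 and 2, the number of queries necessary and sufficient to estimate the hypergradient within $\epsilon$ with probability $2/3$ is*
$$\min\{d,\ s^{k/(2+\nu)}\}^{1+o(1)}$$
*as $s$, $k$ and $\log d/\log k$ tend to infinity, uniformly in $\kappa$, $\epsilon$ and $m$.*

**Remark 1.** The hard instances are the bilevel problems $f=a^\top v$ and $g=\frac12v^\top Hv+v^\top Bu$, at $u=0$ and $v^*=0$. Row $j$ of $H$ and $B$ determines $c_j$ everywhere. So Theorem 2 also covers penalty and augmented Lagrangian methods that evaluate sampled constraints at arbitrary points.

Finally, suppose that the model has not been trained. We fix $u$ and ask for the single coordinate $v^*_1$. We assume that $I\preceq\nabla^2g\preceq\kappa I$ everywhere, that $\|\nabla g(0)\|\le1$, and that each $c_j$ depends on at most $s$ parameters. No Lipschitz bound on the Hessian is imposed. A query $(j,v)$ returns $c_j(v)$, $\nabla c_j(v)$ and the list of these parameters.

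**Theorem 3.** *In this setting, let $t\ge1$ and $s\ge5$, and let $E_t$ and $\rho$ be as in (1).*

*(i) Error $(\kappa+2)E_t$ can be reached with $O(s^t\kappa\log(1/E_t))$ queries.*

*(ii) If $d$ is unrestricted, reaching error $\rho^t/(5\sqrt\kappa)$ with probability $2/3$ requires at least $\frac13\lfloor(s-1)/2\rfloor^t$ queries.*

**Remark 2.** For fixed $\kappa\ge2$, as $\epsilon\to0$ and $s\to\infty$, Theorem 3 gives the complexity $s^{(1+o(1))k}$. For quadratic $g$ we have $v_1^*=-\nabla g(0)^\top H^{-1}e_1$. This is the case $\nu=1$, with complexity $s^{(1/3+o(1))k}$.

## Conclusion

In this paper, we determined the exponent of the number of constraints needed for one hypergradient of a sparse, strongly convex lower level. A cost independent of the dimension is attainable, and its optimal exponent is $k/2$, $k/3$ or $k/4$ according to the number of local ends. For fixed $s$, our bounds still differ by a constant factor in the base of the exponential. They also concern a single hypergradient, and do not account for reusing queries along an optimization run.

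## References

Aaronson, S.; and Ambainis, A. 2018. Forrelation: A problem that optimally separates quantum from classical computing. *SIAM Journal on Computing* 47(3).

Andoni, A.; Krauthgamer, R.; and Pogrow, Y. 2019. On solving linear systems in sublinear time. In *ITCS*.

Banerjee, S.; and Lofgren, P. 2015. Fast bidirectional probability estimation in Markov models. In *NeurIPS*.

Bansal, N.; and Sinha, M. 2021. $k$-Forrelation optimally separates quantum and classical query complexity. In *STOC*.

Bravyi, S.; Gosset, D.; and Liu, Y. 2022. How to simulate quantum measurement without computing marginals. *Physical Review Letters* 128.

Chen, L.; Ji, K.; and Zhang, J. 2026. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

Demko, S.; Moss, W. F.; and Smith, P. W. 1984. Decay rates for inverses of band matrices. *Mathematics of Computation* 43.

Dereziński, M.; Epperly, E. N.; and Meyer, R. A. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

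Feng, W.; Li, Z.; and Peng, P. 2025. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin-Johnsen model. arXiv:2509.13112.

Franceschi, L.; Donini, M.; Frasconi, P.; and Pontil, M. 2017. Forward and reverse gradient-based hyperparameter optimization. In *ICML*.

Gharibian, S.; and Le Gall, F. 2022. Dequantizing the quantum singular value transformation. In *STOC*.

Girish, U.; Tal, A.; and Wu, K. 2021. Fourier growth of parity decision trees. In *CCC*.

Mehra, A.; and Hamm, J. 2019. Penalty method for inversion-free deep bilevel optimization. arXiv:1911.03432.

Meinardus, G. 1967. *Approximation of Functions: Theory and Numerical Methods*. Springer.

Montanaro, A.; and Shao, C. 2024. Quantum and classical query complexities of functions of matrices. In *STOC*. arXiv:2311.06999.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

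Pedregosa, F. 2016. Hyperparameter optimization with approximate gradient. In *ICML*.

Rebeschini, P.; and Tatikonda, S. 2019. Locality in network optimization. *IEEE Transactions on Control of Network Systems* 6(2).

Sherstov, A. A.; Storozhenko, A. A.; and Wu, P. 2021. An optimal separation of randomized and quantum query complexity. In *STOC*.

Shi, W.; and Gu, B. 2021. Improved penalty method via doubly stochastic gradients for bilevel hyperparameter optimization. In *AAAI*.

Tal, A. 2020. Towards optimal separations between quantum and randomized query complexities. In *FOCS*.

Van den Nest, M. 2011. Simulating quantum computers with probabilistic methods. *Quantum Information and Computation* 11.

## Appendix

### Proof of Lemma 1

Row $w$ of $A$ has norm at most 1 and is supported in $N_L(w)$. By Cauchy–Schwarz,
$$(x_w^t)^2\le\sum_{j\in N_L(w)}(x_j^{t-1})^2,$$
so the survival probabilities are at most 1.

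The claimed law holds for $t=0$. Assume it for $t-1$. Since graph distance is symmetric, the trial moves to $w$ in step $t$ with probability $S^{-t}\sum_{j\in N_L(w)}(x_j^{t-1})^2$. Multiplying by the survival probability gives $S^{-t}(x_w^t)^2$. If the sum is zero, both quantities vanish.

The mean of the output is therefore $\sum_wx_w^{i_2}Y_w^\top=B^\top P_iA^ia$. Its second moment is at most $S^{i_2}\|Y\|_F^2\le S^h\|P_i\|^2$.

The initial draw costs one query. Since $\|x^{t-1}\|\le1$, step $t$ is reached with probability at most $S^{1-t}$, and it costs at most $S+S^t\le2S^t$ queries. The last line is reached with probability at most $S^{-i_2}$, and it costs at most $S^{i_3+1}\le S^{i_2+1}$ queries. The expected total is at most $1+2hS+S\le2(h+1)S$. ∎

### Proof of Theorem 1

By Lemma 1 and (2), $\mathbb E\hat y=B^\top p_k(H)a$, which gives the bias bound. By independence, the variance is at most $\sum_i\|P_i\|^2\eta^2/\Lambda^2\le\eta^2$.

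Computing $a'$ or $B'$ at a local end costs at most $sS^h$ queries. The expected total is thus at most
$$(n+1)\Big(2sS^h+2(h+1)S\big\lceil S^h\Lambda^2/\eta^2\big\rceil\Big).$$
We have $S^h\le s^{k/(2+\nu)+L}$. Since $L$, $n$ and $h$ are $O(\sqrt k)$, every other factor apart from $\eta^{-2}$ is $s^{O(\sqrt k)}$. Each trial makes one draw from $\pi'$. ∎

### Proof of Lemma 2

Partition $[n]$ into $n/S$ consecutive groups of size $S$. Regard each $l\in[n]$ as an edge of a bipartite multigraph, from the group of $\Pi^{-1}(l)$ on the left to the group of $l$ on the right. Every degree is $S$. We have $U_{l'l}\ne0$ exactly when the right group of $l$ equals the left group of $l'$.

Choose $\Pi$ uniformly and put $\Delta=2r+8$. A given set of $j\le2q$ vertices spans at least $\Delta j$ edges with probability at most
$$\binom{jS}{\Delta j}\Big(\frac{jS}n\Big)^{\Delta j}\le\Big(\frac{jS^2}n\Big)^{\Delta j}\le\Big(\frac2S\Big)^{\Delta j}\le S^{-(r+4)j}.$$
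There are at most $n^j=S^{(r+3)j}$ such sets, and $\sum_{j\ge1}S^{-j}<1$. So we can fix $\Pi$ such that every set of $j\le2q$ vertices spans at most $\Delta j$ edges.

Let $M_i$ be the biadjacency matrix, with multiplicities, of the edge set $Q_i$. These edges touch at most $2q$ vertices. We can therefore delete those vertices one at a time, always choosing one of remaining degree at most $2\Delta$.

Charge each edge to the endpoint deleted first. This gives $M_i=M_i'+M_i''$, where $M_i'$ has row sums at most $2\Delta$ and column sums at most $S$, and $M_i''$ has the reverse bounds. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence $\|M_i\|\le2\sqrt{2\Delta S}$.

The number of paths is $\mathbf 1^\top M_1\cdots M_R\mathbf 1$. Since $M_1$ has at most $q$ nonzero rows and $M_R$ has at most $q$ nonzero columns, this number is at most
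$$q(8\Delta S)^{R/2}=(8\Delta)^{R/2}S^{R-2}.\qquad∎$$

### Proof of Lemma 3

We may assume that the procedure is deterministic and reads exactly $q\le M$ distinct variables. Let $Q_t$ be the set read after $t$ steps. For $T\subseteq[M]$ with $|T|\le R$, put
$$X_t^T=\sum_{P\supseteq T,\ P\setminus T\subseteq Q_t}e_P\prod_{j\in P\setminus T}\chi_j,$$
and let $N_t^T$ be the number of terms. Given the transcript, the unread variables keep their product law. So the expectation in the lemma equals $\mathbb E[\Phi X_q^\emptyset]$.

Let $K=\sqrt{10R\ln M}$. We claim that, with probability at least $1-M^{-R}$,
$$|X_t^T|\le K^{R-|T|}\sqrt{N_t^T}\quad\text{for all }T\text{ and }t.\tag{3}$$
This is trivial when $|T|=R$. Let $|T|=R-i$ with $i\ge1$, so that $X^T_0=N^T_0=0$. Suppose that $j$ is read in step $t$. If $j\in T$, nothing changes. Otherwise
$$X_t^T-X_{t-1}^T=\chi_jX_{t-1}^{T\cup\{j\}},\qquad N_t^T-N_{t-1}^T=N_{t-1}^{T\cup\{j\}}.$$
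Everything on the right except $\chi_j$ is determined before $\omega_j$ is read.

Define $\tilde X^T$ by replacing the increment with zero whenever $X_{t-1}^{T\cup\{j\}}$ violates (3). By Hoeffding's lemma, for every real $\lambda$,
$$\exp\big(\lambda\tilde X_t^T-\tfrac12\lambda^2K^{2i-2}N_t^T\big)$$
is a supermartingale starting at 1. For an integer $1\le N'\le M^R$, taking $\lambda=\pm K^{2-i}/\sqrt{N'}$ gives
$$\Pr\big(N_t^T=N',\ |\tilde X_t^T|>K^i\sqrt{N'}\big)\le2e^{-K^2/2}=2M^{-5R}.$$
There are at most $M^{2R+1}$ triples $(T,t,N')$, so the union of these events has probability at most $M^{-R}$. Outside this union, induction on $i$ shows that no increment is replaced and that (3) holds.

Since $N_q^\emptyset\le N$ and $|X_q^\emptyset|\le M^R$ always, we get $\mathbb E|X_q^\emptyset|\le K^R\sqrt N+1$. ∎

### Proof of Lemma 4

We use the Gaussian interpolation formula. If $Z_t\sim\mathcal N(0,\Sigma+t\Sigma')$ for $t\in[0,1]$, and $G$ is a bounded $C^2$ function with bounded first and second derivatives, then
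$$\mathbb EG(Z_1)-\mathbb EG(Z_0)=\frac12\int_0^1\sum_{i,j}\Sigma'_{ij}\,\mathbb E\,\partial_{ij}G(Z_t)\,dt.\tag{4}$$
The covariances may be singular.

**Step 1: the distribution.** Fix a power of two $\beta\ge(60R/\delta)^2$. For $x,y\in\mathbb R^\beta$, define a probability density with respect to Haar probability measure on the orthogonal group by
$$p(D\mid x,y)\propto\exp\big(\lambda\langle\psi(x),D\psi(y)\rangle\big),\qquad\psi(x)=\frac x{\sqrt{1+\|x\|^2}}.$$
It lies between $e^{-2\lambda}$ and $e^{2\lambda}$, and its derivatives of each order in $(x,y)$ are bounded. For orthogonal $O$ we have $p(D\mid x,Oy)=p(DO\mid x,y)$. Averaging over $O$ gives
$$\mathbb E_{y\sim\mathcal N(0,I)}\,p(D\mid x,y)=1\quad\text{for all }D,x.\tag{5}$$

Let $x^1,\dots,x^{R-1}$ be independent standard Gaussian vectors in $\mathbb R^{n\beta}$, independent of $\theta$. Put
$$y^0=\mathbf 1,\qquad y^i=\bar Ux^i\ \ (1\le i<R),\qquad x^R=\theta\mathbf 1.$$
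We call these vectors latent, and use a subscript $l$ for the $l$th block of length $\beta$. Given the latent vectors, draw all blocks $D_{i,l}$ independently from $p(\cdot\mid x_l^i,y_l^{i-1})$.

**Step 2: proof of (i).** The blocks $x=x^i_l$ and $y=y^{i-1}_l$ are independent, and each is standard Gaussian or $\pm\mathbf 1$. As $\lambda\to\infty$, the density concentrates on the maximizers of $\langle x,Dy\rangle$. By dominated convergence,
$$\mathbb E\|Dy-x\|^2\to\mathbb E(\|x\|-\|y\|)^2\le8.$$
Here we used $\mathbb E(\|x\|-\sqrt\beta)^2\le\operatorname{Var}(\|x\|^2)/\beta\le2$, and the same bound for $y$. Fix $\lambda$, depending only on $\beta$, so that the left side is at most 9.

All factors are orthogonal, so telescoping gives
$$\|D_R\bar U\cdots\bar UD_1\mathbf 1-\theta\mathbf 1\|\le\sum_{i=1}^R\|D_iy^{i-1}-x^i\|.$$
Thus $\mathbb E|\Psi-\theta|\le3R/\sqrt\beta\le\delta/20$, and Markov's inequality proves (i).

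**Step 3: cutting the last link.** Fix $\theta$ and a deterministic algorithm that reads at most $q$ blocks and outputs $\Phi\in\{0,1\}$. Let $\mathbb E_t$ refer to the model in which
$$y^{R-1}=t\,\bar Ux^{R-1}+\sqrt{1-t^2}\,\zeta,$$
with a fresh standard Gaussian $\zeta$. The true model is $t=1$. At $t=0$, (5) shows that the blocks of $D_R$ are Haar distributed, independently of each other and of the other $D_i$. So $\mathbb E_0\Phi$ does not depend on $\theta$.

Let $\mathcal K=\prod_{i,l}p(D_{i,l}\mid x_l^i,y_l^{i-1})$, with the $x^i$ and $y^i$ treated as separate arguments. Define
$$z^i=\nabla_{x^i}\log\mathcal K\ \ (1\le i<R),\qquad z^R=\nabla_{y^{R-1}}\log\mathcal K.$$
Only the covariance between $y^{R-1}$ and $x^{R-1}$ varies with $t$, and these two vectors occur in different factors of $\mathcal K$. Applying (4) to $\int\Phi\mathcal K\,dD$ gives
$$\mathbb E_1\Phi-\mathbb E_0\Phi=\int_0^1\mathbb E_t\big[\Phi\,(z^R)^\top\bar Uz^{R-1}\big]\,dt.\tag{6}$$

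**Step 4: moving through the layers.** For $2\le i\le R-1$, let $\Xi^i$ be block diagonal with blocks
$$\Xi_l^i=\frac{\int_0^1\mathbb E_\zeta\big[(\nabla_x\nabla_y^\top p)\big(D_{i,l}\mid x_l^i,\ \tau y_l^{i-1}+\sqrt{1-\tau^2}\,\zeta\big)\big]\,d\tau}{p(D_{i,l}\mid x_l^i,y_l^{i-1})},$$
where now $\zeta\sim\mathcal N(0,I_\beta)$. Let $V$ be any bounded vector-valued function of $D_1,\dots,D_R$ and of the latent vectors other than $(x^{i-1},y^{i-1})$. We claim that
$$\mathbb E_t[V^\top z^i]=\mathbb E_t[V^\top\Xi^i\bar Uz^{i-1}].\tag{7}$$

To prove this, write the expectation as an integral of $\mathcal K$ against Haar measure and the latent law. Fix all the $D$'s and all latent vectors except $(x,y)=(x^{i-1},y^{i-1})$, a pair that is independent of the others. Then $V$ is constant.

Consider coordinate $\alpha$ of block $l$. The corresponding coordinate of $\mathcal Kz^i$ is $\varphi(y_l)\,G(x,y_{-l})$. Here $\varphi=\partial_{x_\alpha}p(D_{i,l}\mid x_l^i,\cdot)$, $G$ is the product of the remaining factors of $\mathcal K$, and $y_{-l}$ is $y$ without block $l$.

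Replace the argument of $\varphi$ by $w_\tau=\tau y_l+\sqrt{1-\tau^2}\,\zeta$. At $\tau=0$ the expectation vanishes, because differentiating (5) gives $\mathbb E\varphi(\zeta)=0$. Since $\bar U$ is orthogonal, $w_\tau$ is uncorrelated with $y_{-l}$. Its covariance with $x$ is $\tau$ times block row $l$ of $\bar U$. So (4) gives
$$\mathbb E[\varphi(y_l)G]=\int_0^1\mathbb E\big[\nabla\varphi(w_\tau)^\top(\bar U\nabla_xG)_l\big]\,d\tau.$$
We have $\nabla_xG=Gz^{i-1}$. Multiplying and dividing by $p(D_{i,l}\mid x_l^i,y_l)$ restores $\mathcal K$. Weighting by the coordinates of $V$ and summing over $l$ and $\alpha$ proves (7).

Apply (7) for $i=R-1,\dots,2$. This is allowed because, at stage $i$, the factors already produced involve only latent vectors of index at least $i$. The integrand of (6) becomes
$$\mathbb E_t\big[\Phi\,(z^R)^\top\bar U\,\Xi^{R-1}\bar U\cdots\Xi^2\bar Uz^1\big].\tag{8}$$

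**Step 5: counting paths.** Condition on all latent vectors, so that the $Rn$ blocks $D_{i,l}$ are independent. The quantities $z_l^1$, $\Xi_l^i$ and $z_l^R$ are functions of $D_{1,l}$, $D_{i,l}$ and $D_{R,l}$, respectively. Their entries are bounded in terms of $\beta$ and $\lambda$. They have mean zero, as one sees by differentiating $\int p\,dD=1$.

Expand the product in (8), and fix the indices inside the blocks in one of $\beta^{R-1}$ ways. What remains is a sum over paths, with coefficients $\pm S^{-(R-1)/2}$ and one bounded mean-zero factor for each block on the path. Lemmas 2 and 3 bound the absolute value of (8) by
$$C(\log S)^{R/2}\,S^{-(R-1)/2}\,S^{(R-2)/2}=C(\log S)^{R/2}S^{-1/2},$$
where $C$ depends only on $r$ and $\delta$. For $S\ge S_0$ this is at most $0.05$.

Thus, for both values of $\theta$, the probability that $\Phi=1$ is within $0.05$ of the same number. So $\theta$ is guessed with probability at most $0.55$. Averaging over the random seed covers randomized algorithms. ∎

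### Proof of Lemma 5

By Chebyshev's alternation theorem, there are points $\lambda_0<\dots<\lambda_k$ in $[1,\kappa]$ at which $\phi-p_{k-1}$ has absolute value $E_{k-1}$ and alternating signs. Let $w$ be the probability vector with $w_i\propto\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. The $k$th divided difference of a polynomial $P$ of degree less than $k$ vanishes, so $\sum_i(-1)^iw_iP(\lambda_i)=0$.

Let $J$ be the matrix of multiplication by $\lambda$ on $L^2(w)$, in the basis of orthonormal polynomials of degrees $0,\dots,k$. It is symmetric and tridiagonal, with eigenvalues $\lambda_i$. The first basis element is 1. By the identity above, the last one takes the values $(-1)^i$ up to a common sign. Hence
$$|\phi(J)_{k0}|=\Big|\sum_i(-1)^iw_i(\phi-p_{k-1})(\lambda_i)\Big|=E_{k-1}.\qquad∎$$

### Proof of Theorem 2

**Parameters.** Let $r=\lceil9/\delta\rceil$, take $\beta$ and $S_0$ from Lemma 4, and put
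$$C_0=R\beta^2+2\log_2\beta,\qquad L=\Big\lfloor\frac{k-C_0}{(2+\nu)r+9}\Big\rfloor.$$
Let $S$ be the largest power of two with $S\le\sigma^L$ and $(k+1)\beta S^{r+3}\le d$. For large $C_\delta$ we have $L\ge1$ and $S\ge\max\{4,S_0\}$.

If $S=\sigma^L$, then $q=\sigma^{rL}$ with $rL\ge(1-\delta/2)\frac{k-C_0}{2+\nu}-r$. Otherwise $q\ge2^{-r}(d/(2k\beta))^{r/(r+3)}$, and $r/(r+3)\ge1-\delta/3$. In both cases, for large $C_\delta$,
$$q\ge\min\{d/k,\ \sigma^{k/(2+\nu)}\}^{1-\delta}.$$
It remains to show that $q$ queries do not suffice.

**Sparse factors.** Call an orthogonal matrix of size $n\beta$ a *layer* if each row and column has at most $\sigma$ nonzero entries.

- The matrix $\mathsf H_S$ is a tensor product of at most $L$ Walsh–Hadamard matrices of size at most $\sigma$. So $\bar U$ is a product of $L$ layers, with the permutation absorbed into the last one.
- In the same way, $\mathsf H_{n\beta}$ is a product of $(r+3)L+\log_2\beta$ layers. It is symmetric and maps $e_1$ to $\mathbf 1/\sqrt{n\beta}$.
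- By Givens elimination in each block, $D_i$ is a product of $\beta^2$ block-diagonal layers. Block $l$ of each of them is determined by $D_{i,l}$.

Put $a_0=e_1$ if $a$ is required to be local, and $a_0=\mathbf 1/\sqrt{n\beta}$ otherwise. Define $b_0$ in the same way for $B$. Inserting $\mathsf H_{n\beta}$ at each local end, we obtain
$$\Psi=b_0^\top O_k\cdots O_1a_0$$
with layers $O_t$. Indeed, the number of layers needed is at most $(R-1)L+\nu(r+3)L+C_0\le k$, and we pad at the end with identities.

**The instance.** Take $J$ from Lemma 5, and set
$$V=\operatorname{diag}(I,\ O_1,\ O_2O_1,\ \dots,\ O_k\cdots O_1),\qquad H=V(J\otimes I)V^\top.$$
The spectrum of $H$ lies in $[1,\kappa]$. The matrix is block tridiagonal, with diagonal blocks $J_{tt}I$ and subdiagonal blocks $J_{t,t-1}O_t$. So each row has at most $2\sigma+1\le s$ nonzero entries.

Let $a$ equal $a_0$ in block 0, let $B$ equal $b_0$ in block $k$, and let both vanish elsewhere. Put $\pi_j=a_j^2$. Pad $H$ with an identity, and $a$ and $B$ with zeros, to reach dimension $d$. Then
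$$B^\top\phi(H)a=\phi(J)_{k0}\,\Psi.$$

Row $j$ of block $t$ of $H$ is determined by row $j$ of $O_t$ and column $j$ of $O_{t+1}$. Layers that come from different $D_i$ are never adjacent. So each query can be answered by reading at most one block $D_{i,l}$.

When $\theta\Psi\ge1-\delta$, the sign of an estimate with error less than $(1-\delta)E_{k-1}$ determines $\theta$. An algorithm with $q$ queries would therefore guess $\theta$ with probability at least $2/3-0.05>0.55$. This contradicts Lemma 4. ∎

### Proof of Corollary 1

Fix $\delta\in(0,1/4)$. Since $E_0\ge1/4\ge2\epsilon$, formula (1) shows that $k_+=k((1-\delta)\epsilon)$ and $k_-=k(\epsilon/(1-\delta))$ both equal $(1+O(\delta))k+O(1)$. It also gives $1/\epsilon\le1/E_k\le4\cdot6^k=s^{o(k)}$.

For the upper bound, run Algorithm 1 with degree $k_+$ and $\eta=\delta\epsilon/3$, and stop it at nine times the bound in Theorem 1. By the inequalities of Chebyshev and Markov, it fails with probability at most $2/9$. Alternatively, $d$ queries give the exact answer.

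For the lower bound, apply Theorem 2 with $k_-$, for which $\epsilon<(1-\delta)E_{k_--1}$. If $m>1$, append zero columns to $B$. We have $\sigma=s^{1-o(1)}$ and $d/k_-=d^{1-o(1)}$. Letting $\delta\to0$ completes the proof. ∎

### Proof of Theorem 3

**(i)** Let $\hat v$ minimize $g$ among the vectors supported in the ball of radius $t$ around index 1 in the dependency graph. By strong convexity, $\|\hat v\|\le1$. So $\nabla g(\hat v)$ has norm at most $\kappa+1$, and it vanishes on the ball.

Let $\bar H$ be the average of $\nabla^2g$ on the segment from $v^*$ to $\hat v$. Then $\hat v-v^*=\bar H^{-1}\nabla g(\hat v)$. The first row of $p_t(\bar H)$ is supported in the ball, so
$$|\hat v_1-v_1^*|=\big|e_1^\top(\bar H^{-1}-p_t(\bar H))\nabla g(\hat v)\big|\le(\kappa+1)E_t.$$
Gradient descent on the ball, started at 0 with step $1/\kappa$, comes within $E_t$ of $\hat v$ in $\lceil\kappa\ln(1/E_t)\rceil$ iterations. Each iteration makes at most $s^t$ queries.

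**(ii)** Let $b=\lfloor(s-1)/2\rfloor$. Index the parameters by a complete $b$-ary tree of depth $t$, with root 1. Let $\mathcal C=\{(x,z)\in\mathbb R^b\times\mathbb R:\|x\|\le z\}$ and $\mu=(\kappa-1)/4$. Define
$$g_0(v)=\frac12\|v\|^2+\mu\sum_{j\text{ internal}}\operatorname{dist}^2\big((v_{\operatorname{children}(j)},v_j),\mathcal C\big).$$
The squared distance to a closed convex set is convex and has a 2-Lipschitz gradient. Each variable occurs in at most two terms of the sum. So $g_0$ is 1-strongly convex with a $\kappa$-Lipschitz gradient. Each partial derivative involves at most $2b+1\le s$ variables, and the minimizer is 0.

For a leaf $\ell$, we now find the minimizer of $g_0(v)-v_\ell$. On the path from the root to $\ell$, put
$$z_i=\gamma(\rho^{-i}+\rho^{i+1}),\qquad i=0,\dots,t,$$
with $\gamma$ chosen so that $\sum_iz_i=1$, and put zero elsewhere. The $z_i$ are positive and increasing. Where $\|x\|>|z|$, the squared distance to $\mathcal C$ is $\frac12(\|x\|-z)^2$, and its gradient at the apex is zero. So all partial derivatives off the path vanish. On the path, the optimality conditions are
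$$z_0+\mu(z_0-z_1)=0,\qquad z_i+\mu(2z_i-z_{i-1}-z_{i+1})=0\ \ (0<i<t),\qquad z_t+\mu(z_t-z_{t-1})=1.$$
The first two hold because $\rho+\rho^{-1}=2+1/\mu$ and the formula gives $z_{-1}=z_0$. The third follows because the left sides add up to $\sum_iz_i=1$. Moreover, $\gamma\ge(1-\rho)\rho^t$, so
$$z_0\ge(1-\rho^2)\rho^t\ge\rho^t/\sqrt\kappa.$$
By homogeneity, the minimizer of $g_0-\frac12v_\ell$ has root value at least $\rho^t/(2\sqrt\kappa)$.

Let $\tilde g$ be the convolution of $g_0$ with $\mathcal N(0,\tau^2I)$. It is smooth and keeps the curvature bounds and the dependency pattern. Its gradient differs from that of $g_0$ by at most $\kappa\tau\sqrt d$, so the minimizers above move by at most this amount. For small $\tau$, the function $\tilde g$ and all the functions $\tilde g-\frac12v_\ell$ are admissible. An estimate with error $\rho^t/(5\sqrt\kappa)$ then distinguishes $\tilde g$ from each of the others.

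The two functions differ only in the constraint $c_\ell$. So, on input $\tilde g$, the algorithm must query each of the $b^t$ leaves with probability at least $1/3$. It therefore makes at least $b^t/3$ queries in the worst case. ∎
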